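\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\push}{\triangleright}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Co}{Co}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Robust stabilization of input-delayed switched affine systems beyond limit cycles: exact conditions and delay limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies discrete-time switched affine systems with time-varying polytopic uncertainty, whose switching input acts after a known constant delay $h$. The robust conditions available for $h=1$ are only sufficient, and they require a stable periodic switching sequence. We remove this requirement. For each $h$, we give a family of linear matrix inequalities, indexed by finite switching graphs and of size exponential in $h$. Some member of the family is feasible if and only if some causal controller makes a compact set robustly globally exponentially attractive. The associated predictive min-switching laws approach both the decay rate and the attractor of any such controller that tolerates some additive noise. We then quantify the gain over periodic switching. Under a rank condition, satisfied by almost all polytopes with at least two vertices, the gain in decay rate is $O(1/h)$. Under full-dimensional additive noise, every attractor obeys a sharp lower bound, and an attractor of given size improves on a robust limit cycle by an amount exponentially small in $h$. Examples show that both orders are attained.
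\end{abstract}

\section{Introduction}
Switched affine systems are standard models for power converters and other devices that are controlled by choosing among finitely many configurations. In discrete time, such a system generally cannot be held at a prescribed operating point. One stabilizes instead a neighborhood of that point \cite{deaecto} or a limit cycle generated by a periodic switching sequence \cite{egidio,serieye,xu}. When the model is uncertain, the points of the cycle are replaced by sets, which form a robust limit cycle \cite{serieye}.

A delay in the switching input can be compensated by prediction if the model is exact; see \cite{portilla24}, and \cite{katsanikakis} for linear systems with state-dependent switching. With an uncertain model, the controller must commit to a mode without knowing the state on which that mode will act.

The closest work is that of Portilla, Albea and Seuret \cite{source}. For a unit delay and polytopic uncertainty, they combine a nominal predictor with a min-switching law and obtain sufficient linear matrix inequality (LMI) conditions for convergence to a robust limit cycle. Longer delays are left open. Their conditions also have a structural restriction: as shown in Corollary~\ref{cor:source} below, they can hold only if the periodic sequence already stabilizes the uncertain system in open loop. Yet feedback can stabilize systems that no periodic sequence stabilizes \cite{stanford,fgj}. For linear systems without delay or uncertainty, stabilizability by feedback is characterized in \cite{zhang,fj,jm}, and uncertain delay-free systems in continuous time are treated in \cite{lin}.

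This paper drops the cycle and compares the design with all causal controllers. There are three contributions.
\begin{itemize}
\item Theorem~\ref{th:main} gives, for each delay, necessary and sufficient conditions for robust global exponential stabilization of a compact set. The conditions remain exact when a decay rate and an open target region are prescribed, provided that the controller must tolerate some positive additive noise. They hold whenever those of \cite{source} do. They also cover systems without any stable cycle, and they can certify attractors smaller than every robust limit cycle by an arbitrarily large factor.
\item Theorem~\ref{th:rate} shows that, under a generic rank condition, the best decay rate is within $O(1/h)$ of the best periodic one. For stabilizable nominal models on which periodic switching has best growth rate above one, this gives a delay margin of order $\log(1/d)$ for an uncertainty of size $d$ around the model (Corollary~\ref{cor:margin}).
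\item Theorem~\ref{th:size} concerns additive noise acting in all directions. It gives a sharp lower bound on every attractor, and shows that an attractor of given size contains a robust limit cycle up to an error exponentially small in $h$.
\end{itemize}

Several tools are borrowed. Minima of quadratic functions are used in \cite{zhang,fj}, inf-convolution of control Lyapunov functions in \cite{clarke}, and a disturbance margin that makes finite certificates complete in \cite{li}. Storing the pending inputs in the state is standard, both in this setting \cite{portilla24} and in finite games with delay \cite{chen}. Other sources are credited where they are used.

\medskip\noindent\textbf{Notation:} $\mathbb S^n$ is the set of symmetric $n\times n$ matrices. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\|x\|_P^2=x^\top Px$. The convex hull is denoted by $\Co$, and $s_+=\max\{s,0\}$. For a nonempty compact set $\X$, we let $\X_\eta=\{x:\dist(x,\X)\le\eta\}$. Finite sequences of modes are called words and are concatenated by juxtaposition.

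\section{Problem formulation}
\subsection{Uncertain switched affine systems with input delay}
Let $h\ge1$ be a known integer. The system under study is
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma_k}(\alpha_k)x_k+B_{\sigma_k}(\alpha_k)+w_k,\qquad \sigma_{k+h}=u_k,
\end{equation}
with state $x_k\in\R^n$ and input $u_k\in\K=\{1,\dots,K\}$. The unknown weights $\alpha_k$ vary arbitrarily in the unit simplex $\Delta\subset\R^L$, and
\[
[A_j(\alpha),B_j(\alpha)]=\sum_{\ell=1}^L\alpha^{(\ell)}[A_j^\ell,B_j^\ell]
\]
for known vertices $[A_j^\ell,B_j^\ell]$. The noise satisfies $|w_k|\le\eps$. A sequence $(\alpha_k,w_k)$ is called a \emph{realization}. The model of \cite{source} is the case $h=1$, $\eps=0$. We write
\[
F_j^\eps(x)=\{A_j(\alpha)x+B_j(\alpha)+w:\ \alpha\in\Delta,\ |w|\le\eps\},
\]
and fix a number $\bar a\ge2$ that bounds all the norms $|A_j^\ell|$.

\subsection{Robust limit cycles}
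For a word $\omega\in\K^t$, let
\[
\mathcal P(\omega)=\{A_{\omega_t}(\alpha_t)\cdots A_{\omega_1}(\alpha_1):\ \alpha_1,\dots,\alpha_t\in\Delta\},\qquad
\|\omega\|=\max_{\Phi\in\mathcal P(\omega)}|\Phi|.
\]
A \emph{cycle} is a periodic map $\nu:\mathbb Z\to\K$. Its period is $N_\nu$, and indices along it are read modulo $N_\nu$. Define
\[
\Lambda_\nu=\lim_{s\to\infty}\|\nu(1)\cdots\nu(sN_\nu)\|^{1/(sN_\nu)},\qquad
\Lambda_\star=\inf_{t\ge1}\min_{\omega\in\K^t}\|\omega\|^{1/t}.
\]
By submultiplicativity, the limit exists and $\Lambda_\star=\inf_\nu\Lambda_\nu$. The number $\Lambda_\star$ is a version of Kozyakin's upper minimax joint spectral radius \cite{koz}. A cycle is \emph{robustly stable} if $\Lambda_\nu<1$.

\begin{definition}[Robust limit cycle, after \cite{serieye}]
A robust limit cycle associated with $\nu$ is an $N_\nu$-periodic family of nonempty bounded sets $\mathcal L_i\subset\R^n$ such that $F^\eps_{\nu(i)}(\mathcal L_i)\subset\mathcal L_{i+1}$.
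\end{definition}

If $\Lambda_\nu<1$, each two-sided realization has exactly one bounded solution on $\mathbb Z$ with $\sigma_k=\nu(k)$, given by the variation of constants series. These solutions are uniformly bounded. The sets $\mathcal L_i^\nu$ of their values at time $i$ satisfy
\begin{equation}\label{eq:minimal}
F^\eps_{\nu(i)}(\mathcal L_i^\nu)=\mathcal L_{i+1}^\nu .
\end{equation}
This family is the minimal robust limit cycle; compare the minimal invariant multi-sets of \cite{asj}.

\subsection{Preliminary result on the unit-delay case}
The main result of \cite{source} is recalled with its LMIs written, after a Schur complement, as quadratic inequalities. The attractor is the unit sublevel set of the Lyapunov function used there. Split the vertices as $A_j^\ell=\bar A_j+\delta A_j^\ell$ and $B_j^\ell=\bar B_j+\delta B_j^\ell$.

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{th:source}
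Let $h=1$, $\eps=0$ and $\gamma\in(0,1)$. Let a cycle $\nu$, vectors $\rho_i$ and matrices $P_i\succ0$ satisfy $\rho_{i+1}=\bar A_{\nu(i)}\rho_i+\bar B_{\nu(i)}$ and $\bar A_{\nu(i)}^\top P_{i+1}\bar A_{\nu(i)}\prec P_i$. Suppose that $\mu>0$, $Z_1\succ0$, $Z_3\succ0$ and $Z_2\in\R^{n\times n}$ are such that
$\Omega_i=\left[\begin{smallmatrix}\mu P_i-Z_1&Z_2\\Z_2^\top&Z_3\end{smallmatrix}\right]\succ0$ and
\begin{equation}\label{eq:source}
\mu\|\bar A_{\nu(i)}e\|^2_{P_{i+1}}+\|\delta A^\ell_{\nu(i)}e+t\delta_i^\ell\|_Z^2<(1-\gamma)\|(e',e'')\|^2_{\Omega_i}+\gamma t^2
\end{equation}
for all $i$, $\ell$ and $(e',e'',t)\ne0$. Here $e=e'+e''$, $Z=Z_3+Z_2^\top Z_1^{-1}Z_2$ and $\delta_i^\ell=\delta A^\ell_{\nu(i)}\rho_i+\delta B^\ell_{\nu(i)}$. Apply the mode $\nu(j)$, where $j$ minimizes $\|\chi-\rho_j\|_{P_j}$ and $\chi$ is the nominal one-step prediction. Then the set
\[
\|(\chi^--\rho_i,\ x-\chi^-)\|_{\Omega_i}\le1,
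\]
where $\chi^-$ and $i$ are the previous prediction and minimizer, is ultimately robustly globally exponentially stable.
\end{theorem}

This theorem is used only for comparison.

\subsection{Augmented delay-free model}
Collect the pending modes in the queue $\theta=(\sigma_k,\dots,\sigma_{k+h-1})$, and let $\xi=(x,\theta)\in\mathbb H=\R^n\times\K^h$. System \eqref{eq:sys} becomes
\[
x^+\in F^\eps_{\theta_1}(x),\qquad \theta^+=\theta\push u:=(\theta_2,\dots,\theta_h,u).
\]
For a continuous function $f$ on $\mathbb H$, put
\[
(\T f)(x,\theta)=\min_{u\in\K}\max_{\alpha\in\Delta}f(A_{\theta_1}(\alpha)x,\theta\push u).
\]
Call $f$ \emph{homogeneous} if $f(sx,\theta)=|s|f(x,\theta)$ for all real $s$. The operator $\T$ is monotone, commutes with positive scalars, and preserves homogeneity and Lipschitz continuity. Let
\[
H_0(x,\theta)=|x|,\qquad H_{t+1}=\T H_t,\qquad \bar H_t=\max_{|x|=1,\ \theta}H_t(x,\theta).
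\]
By finite-horizon dynamic programming, $H_t$ is the least worst-case value of $|x_t|$ when the affine terms and the noise vanish. Since $\bar H_{t+s}\le\bar H_t\bar H_s$, we may define
\begin{equation}\label{eq:Lh}
\Lambda_h=\lim_{t\to\infty}\bar H_t^{1/t}=\inf_{t\ge1}\bar H_t^{1/t}.
\end{equation}
This is a delayed and uncertain counterpart of the stabilizability radius of \cite{jm}.

\subsection{Control objectives}
\begin{definition}
A \emph{causal law} selects $u_k$ as a function of $\xi_0$ and $(\alpha_s,w_s)_{s<k}$. For $\lambda\in(0,1)$, a nonempty compact set $\X\subset\R^n$ is \emph{$\lambda$-attractive} under such a law if there is a constant $C$ such that
\begin{equation}\label{eq:attr}
\dist(x_k,\X)\le C\lambda^k(1+|x_0|)
\end{equation}
for all $k\ge0$, all $\xi_0\in\mathbb H$ and all realizations.
\end{definition}

Causal laws include periodic inputs and all state feedbacks, with or without memory. The objectives are:
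\begin{itemize}
\item to find a predictive min-switching law and LMI conditions that reproduce what any causal law can achieve;
\item to determine how the achievable rates and attractors depend on the delay.
\end{itemize}

\section{Robust predictive control design}
\subsection{Definition of the predictive control law}
Introduce
\[
z=\begin{bmatrix}x\\1\end{bmatrix},\qquad
M_j(\alpha)=\begin{bmatrix}A_j(\alpha)&B_j(\alpha)\\0&1\end{bmatrix},\qquad
E=\begin{bmatrix}0_n&0\\0&1\end{bmatrix}.
\]
In a cycle, index $i$ always has the successor $i+1$. We allow the successor to depend on the region of the state and on the part of the polytope in which the uncertainty lies.

\begin{definition}
A \emph{switching graph} consists of:
\begin{itemize}
\item a finite index set $\mathbb D$;
\item finitely many matrices $G_r\in\mathbb S^{n+1}$ whose cones $\{\zeta:\zeta^\top G_r\zeta\ge0\}$ cover $\R^{n+1}$;
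\item finitely many polytopes $\Delta_p$, with vertex sets $\mathbb V_p$, whose union is $\Delta$;
\item a mode $\mathsf u(\theta,i,r)\in\K$ and successors $\mathsf j(\theta,i,r,p)\in\mathbb D$, for all $\theta\in\K^h$, $i\in\mathbb D$, $r$ and $p$.
\end{itemize}
\end{definition}

Given positive definite matrices $P_{\theta,i}\in\mathbb S^{n+1}$, define
\[
V(\xi)=\min_{i\in\mathbb D}z^\top P_{\theta,i}z,\qquad \mathcal S=\{\xi\in\mathbb H:V(\xi)\le1\}.
\]
The projection $\mathcal S_x$ of $\mathcal S$ on $\R^n$ is a finite union of ellipsoids. With the vertex predictions $\chi(\alpha)=M_{\theta_1}(\alpha)z$, the control law is
\begin{equation}\label{eq:law}
u(\xi)\in\argmin_{v\in\K}J(\xi,v),\qquad
J(\xi,v)=\max_p\ \min_{j\in\mathbb D}\ \max_{\alpha\in\mathbb V_p}\|\chi(\alpha)\|^2_{P_{\theta\push v,j}}.
\end{equation}
One step is predicted explicitly, and the remaining steps are accounted for by the dependence of the matrices on the queue. The cones and the maps $\mathsf u,\mathsf j$ are not needed online. For $h=1$ and an exact model, \eqref{eq:law} selects the smallest of finitely many quadratic functions of the prediction, as in Theorem~\ref{th:source}.

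\begin{lemma}\label{lem:pred}
For all $\xi\in\mathbb H$, $v\in\K$ and $y\in F^0_{\theta_1}(x)$, one has $V(y,\theta\push v)\le J(\xi,v)$.
\end{lemma}
\begin{proof}
We have $(y,1)=\chi(\alpha)$, with $\alpha$ in some $\Delta_p$. For each $j$, the convex function $\alpha\mapsto\|\chi(\alpha)\|^2_{P_{\theta\push v,j}}$ attains its maximum over $\Delta_p$ on $\mathbb V_p$. It remains to minimize over $j$.
\end{proof}

Two converse Lyapunov lemmas are needed. The first describes the behavior far from the attractor.

\begin{lemma}\label{lem:far}
\begin{enumerate}
\item[(a)] If a compact set is $\lambda$-attractive under a causal law, for some $\eps\ge0$, then $\Lambda_h\le\lambda$.
\item[(b)] If $\Lambda_h<\lambda<1$, there is a Lipschitz homogeneous function $H\ge|x|$ with $\T H\le\lambda H$. Moreover, for every $\eps\ge0$, some ball is $\lambda$-attractive under a state feedback.
\end{enumerate}
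\end{lemma}
\begin{proof}
(a) Fix $t$, $(x,\theta)$ and $s>0$. Run the law from $(sx,\theta)$ with $w=0$, and let $y_0=sx$, $y_{k+1}=A_{\sigma_k}(\alpha_k)y_k$. At each time $k<t$, the input $u_k$ is fixed before $\alpha_k$. Choose $\alpha_k$ to maximize $H_{t-k-1}$ at $y_{k+1}$ and the next queue. The recursion for $H_t$ then gives $|y_t|\ge sH_t(x,\theta)$. The difference $x_t-y_t$ is bounded independently of $s$. Hence \eqref{eq:attr} yields
\[
sH_t(x,\theta)\le C\lambda^ts|x|+O(1)\qquad(s\to\infty).
\]
Thus $\bar H_t\le C\lambda^t$.

(b) Choose $T\ge1$ with $\bar H_T<\lambda^T$. For $\varsigma\in(0,1]$, define $f_0=|x|$ and $f_{t+1}=\varsigma|x|+\lambda^{-1}\T f_t$. By induction,
\[
\varsigma|x|\le f_t\le\lambda^{-t}H_t+\varsigma b_t|x|,\qquad b_0=0,\quad b_{t+1}=1+\bar ab_t/\lambda .
\]
Fix $\varsigma$ so small that $f_T\le f_0$, and set $H=\varsigma^{-1}\min_{0\le t<T}f_t$. Then $H\ge|x|$ and
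\[
\T H\le\varsigma^{-1}\min_{0\le t<T}\T f_t\le\lambda\varsigma^{-1}\min_{1\le t\le T}f_t\le\lambda H.
\]
Since $H$ is Lipschitz, an input that attains $\T H$ gives, for some constant $c$,
\begin{equation}\label{eq:far}
H(y,\theta\push u)\le\lambda H(x,\theta)+c\qquad\forall y\in F^\eps_{\theta_1}(x).
\end{equation}
Under this feedback, $|x_k|\le\lambda^kH(\xi_0)+c/(1-\lambda)$.
\end{proof}

The second lemma keeps track of a prescribed attractor. The natural value function need not be continuous, nor homogeneous at infinity. We regularize it on a bounded set and join it to the function $H$.

\begin{lemma}\label{lem:near}
Let $\X$ be $\lambda_0$-attractive under a causal law for some $\eps>0$, and let $\lambda_0<\lambda<1$. There is a continuous function $U$ on $\mathbb H$ such that
\begin{equation}\label{eq:U}
U(x,\theta)\ge\dist(x,\X),\qquad
\min_u\max_{y\in F^0_{\theta_1}(x)}U(y,\theta\push u)\le\lambda U(x,\theta).
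\end{equation}
For large $|x|$, it equals $\beta(1+H)$, where $\beta>0$ and $H\ge|x|$ is Lipschitz and homogeneous.
\end{lemma}
\begin{proof}
For the noise level $\eps$ and the initial condition $(x,\theta)$, let
\[
W(x,\theta)=\inf_{\text{causal laws}}\ \sup_{\text{realizations}}\ \sup_{k\ge0}\ \lambda_0^{-k}\dist(x_k,\X).
\]
Then $\dist(x,\X)\le W\le C(1+|x|)$. Along a minimizing sequence of laws, some first input $u$ occurs infinitely often. After the first step of the realization is fixed, each of these laws continues as a causal law. Therefore this input satisfies
\begin{equation}\label{eq:W}
W(y,\theta\push u)\le\lambda_0W(x,\theta)\qquad\forall y\in F^\eps_{\theta_1}(x).
\end{equation}

By Lemma~\ref{lem:far}, there is a function $H$ satisfying \eqref{eq:far} with a rate in $(\lambda_0,\lambda)$. Hence there is $R_0$ such that, whenever $|x|\ge R_0$, some input gives
\begin{equation}\label{eq:outer}
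1+H(y,\theta\push u)\le\lambda(1+H(x,\theta))\qquad\forall y\in F^0_{\theta_1}(x).
\end{equation}
Choose the following constants, in this order:
\begin{itemize}
\item $\beta>C(1+R_0)+C^2(1+R_0)^2$, such that $\beta(1+|x|)\ge\dist(x,\X)$ for all $x$;
\item $R_1$, such that $\dist(x,\X)^2>\beta(1+H(x,\theta))$ whenever $|x|\ge R_1$;
\item $\Gamma\ge\max\{1,\ \bar a(C(1+R_1)+1)/\eps\}$.
\end{itemize}
The function $\widetilde W(x,\theta)=\inf_{x'}\{W(x',\theta)+\Gamma|x-x'|\}$ is Lipschitz, and $\dist(x,\X)\le\widetilde W\le W$.

Let $|x|\le R_1$. The points $x'$ of a minimizing sequence eventually satisfy $\Gamma|x-x'|\le C(1+R_1)+1$. Then $\bar a|x-x'|\le\eps$, so that $F^0_{\theta_1}(x)\subset F^\eps_{\theta_1}(x')$. Apply \eqref{eq:W} at these points, and keep an input that occurs infinitely often. This input satisfies
\begin{equation}\label{eq:inner}
\widetilde W(y,\theta\push u)\le\lambda_0\widetilde W(x,\theta)\qquad\forall y\in F^0_{\theta_1}(x).
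\end{equation}

Set $U=\min\{\widetilde W+\widetilde W^2,\ \beta(1+H)\}$. Both terms dominate $\dist(x,\X)$. If the first attains the minimum, then $|x|<R_1$ and \eqref{eq:inner} applies. If the second does, then $|x|>R_0$ and \eqref{eq:outer} applies. This proves \eqref{eq:U}. Finally, $U=\beta(1+H)$ for $|x|\ge R_1$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{th:main}
Let $h\ge1$ and $\gamma\in(0,1)$, and let $\mathcal O\subset\R^n$ be open. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some $\eps>0$ and $\lambda<\sqrt{1-\gamma}$, a compact subset of $\mathcal O$ is $\lambda$-attractive under a causal law.
\item[(b)] There are a switching graph, matrices $P_{\theta,i}\succ0$ with $\mathcal S_x\subset\mathcal O$, and scalars $\tau_{\theta,i,r,p,\alpha}\ge0$ such that
\begin{equation}\label{eq:LMI}
(1-\gamma)P_{\theta,i}+\gamma E-M_{\theta_1}(\alpha)^\top P_{\theta\push v,j}M_{\theta_1}(\alpha)-\tau_{\theta,i,r,p,\alpha}G_r\succ0
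\end{equation}
for all $\theta,i,r,p$ and $\alpha\in\mathbb V_p$, where $v=\mathsf u(\theta,i,r)$ and $j=\mathsf j(\theta,i,r,p)$.
\end{enumerate}
If (b) holds, then for all sufficiently small $\eps\ge0$ the law \eqref{eq:law} gives
\begin{equation}\label{eq:decrease}
V(\xi^+)-1\le(1-\gamma)(V(\xi)-1)\qquad\forall\xi\in\mathbb H.
\end{equation}
Under this law, $\mathcal S$ is nonempty, compact and invariant, and $\mathcal S_x$ is $\lambda$-attractive for some $\lambda<\sqrt{1-\gamma}$.

If $\mathcal O=\R^n$, then (a) is also equivalent to the same statement with $\eps=0$, and to $\Lambda_h<\sqrt{1-\gamma}$.
\end{theorem}

\begin{proof}
We first analyze the closed loop under (b). We then derive (b) from (a) in three steps.

\emph{Sufficiency.} Let $\kappa>0$ be a lower bound on the eigenvalues of all the matrices in \eqref{eq:LMI}. Given $\xi$, choose $i$ attaining $V(\xi)$ and $r$ with $z^\top G_rz\ge0$. Evaluating \eqref{eq:LMI} at $z$, for all $p$ and $\alpha\in\mathbb V_p$, gives
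\[
J(\xi,u(\xi))\le J(\xi,\mathsf u(\theta,i,r))\le(1-\gamma)V(\xi)+\gamma-\kappa|z|^2 .
\]
For $\eps\le1$, the noise changes $V(\xi^+)$ by at most $c\eps|z|\le c\eps|z|^2$, where $c$ is a constant. By Lemma~\ref{lem:pred}, for small $\eps$,
\[
V(\xi^+)\le(1-\gamma)V(\xi)+\gamma-\tfrac\kappa2|z|^2.
\]
Since $V$ is bounded by a multiple of $|z|^2$, inequality \eqref{eq:decrease} holds both for $\gamma$ and for some $\gamma'\in(\gamma,1)$. Thus the compact set $\mathcal S$ is invariant, and
\begin{equation}\label{eq:iter}
V(\xi_k)-1\le(1-\gamma')^k(V(\xi_0)-1).
\end{equation}
As $V$ attains its minimum, \eqref{eq:iter} shows that $\mathcal S$ is nonempty.

Write the quadratic that attains $V(\xi)$ as $\|x-\rho\|_Q^2+s$, with $Q\succ0$. If $s\le1$, the ellipsoid $\{\|\cdot-\rho\|_Q^2\le1-s\}$ lies in $\mathcal S_x$, and its $Q$-distance to $x$ is at most $(V(\xi)-1)_+^{1/2}$. If $s>1$, then $V(\xi)-1$ is at least a positive multiple of $(1+|x|)^2$. There are finitely many quadratics, so $\dist(x,\mathcal S_x)\le C(V(\xi)-1)_+^{1/2}$ on $\mathbb H$ for some $C$. By \eqref{eq:iter}, $\mathcal S_x$ is $\sqrt{1-\gamma'}$-attractive. In particular, (a) holds.

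\emph{Necessity, step 1: a strict inequality.} Let $\X\subset\mathcal O$ be $\lambda_0$-attractive as in (a). Fix $\lambda\in(\lambda_0,\sqrt{1-\gamma})$ and $\eta>0$ with $\X_\eta\subset\mathcal O$. With $U$ from Lemma~\ref{lem:near}, set
\[
Y=\tfrac12+\frac{U^2}{2\eta^2},\qquad \kappa=\min\{\gamma,\ 1-\gamma-\lambda^2\}>0.
\]
Note that $Y(x,\theta)\le1$ implies $x\in\X_\eta$. By \eqref{eq:U}, each $\xi$ has an input for which all noise-free successors satisfy $Y(\xi^+)-\frac12\le\lambda^2(Y(\xi)-\frac12)$. Since $Y\ge\frac12$, it follows that
\begin{equation}\label{eq:Y}
Y(\xi^+)\le Y(\xi),\qquad Y(\xi^+)\le(1-\gamma)Y(\xi)+\gamma-\kappa Y(\xi).
\end{equation}

\emph{Step 2: finitely many quadratics.} For $\zeta=(x,t)$ with $t\ne0$, let $\widehat Y(\zeta,\theta)=t^2Y(x/t,\theta)$. When $|x/t|$ is large,
\[
\widehat Y(\zeta,\theta)=\frac{t^2}2+\frac{\beta^2(|t|+H(x,\theta))^2}{2\eta^2}.
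\]
Hence $\widehat Y(\cdot,\theta)$ extends to a continuous, even and positive function on the unit sphere of $\R^{n+1}$, and then to $\R^{n+1}$ by quadratic scaling.

Fix $\theta$ and a unit vector $e$. Let $s=(1+\kappa/4)\widehat Y(e,\theta)$ and, for $s'\ge s$, consider the positive definite form
\[
q_e(\zeta)=s(e^\top\zeta)^2+s'\big(|\zeta|^2-(e^\top\zeta)^2\big).
\]
On the sphere, $q_e\ge s>\widehat Y$ in a neighborhood of $\pm e$ that does not depend on $s'$. Outside this neighborhood, $q_e\ge\widehat Y$ once $s'$ is large. Fix such an $s'$. We also have $q_e<(1+\kappa/2)\widehat Y$ near $e$. By compactness, finitely many of these forms, with matrices $P_{\theta,i}$, satisfy
\[
\widehat Y(\zeta,\theta)\le\widehat V(\zeta,\theta):=\min_i\zeta^\top P_{\theta,i}\zeta\le(1+\kappa/2)\widehat Y(\zeta,\theta).
\]
Repeating matrices if necessary, we use one index set $\mathbb D$ for all $\theta$. As $V\ge Y$, we have $\mathcal S_x\subset\X_\eta\subset\mathcal O$.

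By \eqref{eq:Y}, the input of step 1 gives
\[
V(\xi^+)\le Y(\xi^+)+\tfrac\kappa2Y(\xi)\le(1-\gamma)V(\xi)+\gamma-\tfrac\kappa2Y(\xi).
\]
Consequently, there is $\kappa_0>0$ such that, for every $\theta$ and every unit vector $\zeta$,
\begin{equation}\label{eq:sphere}
\min_v\max_{\alpha\in\Delta}\widehat V(M_{\theta_1}(\alpha)\zeta,\theta\push v)\le(1-\gamma)\widehat V(\zeta,\theta)+\gamma\zeta^\top E\zeta-2\kappa_0 .
\end{equation}
This follows by scaling when the last entry of $\zeta$ is nonzero, and by continuity otherwise.

\emph{Step 3: the graph.} For $\varsigma\in(0,1)$, choose finitely many unit vectors $e_r$ such that the cones of $G_r=e_re_r^\top-(1-\varsigma^2)I$ cover $\R^{n+1}$. Each unit vector of cone $r$ is within $\sqrt2\,\varsigma$ of $e_r$ or $-e_r$. Divide $\Delta$ into polytopes $\Delta_p$ of diameter at most $\varsigma$, and pick points $\bar\alpha_p\in\Delta_p$.

Let $v=\mathsf u(\theta,i,r)$ attain the minimum in \eqref{eq:sphere} at $\zeta=e_r$. Let $j=\mathsf j(\theta,i,r,p)$ attain $\widehat V(M_{\theta_1}(\bar\alpha_p)e_r,\theta\push v)$. Denote by $\Psi(\alpha)$ the matrix in \eqref{eq:LMI} without its last term. Since $e_r^\top P_{\theta,i}e_r\ge\widehat V(e_r,\theta)$, inequality \eqref{eq:sphere} gives $e_r^\top\Psi(\bar\alpha_p)e_r\ge2\kappa_0$.

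The functions $(\zeta,\alpha)\mapsto\zeta^\top\Psi(\alpha)\zeta$ belong to a finite family, indexed by $(\theta,i,v,j)$, that does not depend on $\varsigma$. They are even in $\zeta$ and uniformly continuous on the product of the sphere and $\Delta$. For small $\varsigma$, therefore,
\[
\zeta^\top G_r\zeta\ge0,\quad \alpha\in\Delta_p\quad\Longrightarrow\quad\zeta^\top(\Psi(\alpha)-\kappa_0I)\zeta\ge0 .
\]
The S-lemma \cite{polik} states that if $\zeta^\top G\zeta\ge0$ implies $\zeta^\top Q\zeta\ge0$, and $\zeta^\top G\zeta>0$ for some $\zeta$, then $Q\succeq\tau G$ for some $\tau\ge0$. Here $e_r^\top G_re_r=\varsigma^2>0$. Thus each vertex $\alpha\in\mathbb V_p$ has a multiplier with $\Psi(\alpha)-\tau G_r\succeq\kappa_0I$, which proves (b).

\emph{The case $\mathcal O=\R^n$.} Statement (a) implies its version with $\eps=0$. That version implies $\Lambda_h<\sqrt{1-\gamma}$ by Lemma~\ref{lem:far}(a), and this inequality implies (a) by Lemma~\ref{lem:far}(b).
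\end{proof}

\begin{remark}
For a fixed graph and a fixed $\gamma$, conditions \eqref{eq:LMI} are LMIs. If $\mathcal O=\{x:z^\top Qz<1\}$ is an ellipsoid, the inclusion $\mathcal S_x\subset\mathcal O$ is enforced by the further LMIs $P_{\theta,i}-E\succ\tau'_{\theta,i}(Q-E)$, $\tau'_{\theta,i}\ge0$. Exactness has a computational price. There are $K^h|\mathbb D|$ matrix variables, the graph must be searched for, and no a priori bound on its size is claimed.
\end{remark}

We now compare Theorems~\ref{th:source} and~\ref{th:main}. Define $Q_i\succ0$ by $\|e\|_{Q_i}=\min_{e'+e''=e}\|(e',e'')\|_{\Omega_i}$. Then $\mathcal E_i=\{x:\|x-\rho_i\|_{Q_i}\le1\}$ is the projection on $x$ of the $i$th ellipsoid in Theorem~\ref{th:source}.

\begin{corollary}\label{cor:source}
Under the hypotheses of Theorem~\ref{th:source}, the cycle $\nu$ is robustly stable and $\{\mathcal E_i\}$ is a robust limit cycle for $\eps=0$. For every $h\ge1$, statement (b) of Theorem~\ref{th:main} holds with the same $\gamma$ and with $\mathcal O=\bigcup_i\operatorname{int}\mathcal E_i$.
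\end{corollary}
\begin{proof}
Completing the square gives $\|(e',e'')\|^2_{\Omega_{i+1}}\le\mu\|e'\|^2_{P_{i+1}}+\|e''\|_Z^2$. So the left side of \eqref{eq:source} is at least $\|A^\ell_{\nu(i)}e+t\delta_i^\ell\|^2_{Q_{i+1}}$. Minimizing the right side over $e'+e''=e$ yields
\[
\|A^\ell_{\nu(i)}e+t\delta_i^\ell\|^2_{Q_{i+1}}<(1-\gamma)\|e\|_{Q_i}^2+\gamma t^2\qquad\forall(e,t)\ne0.
\]
This extends to the whole polytope by convexity. With $t=0$, it gives $\Lambda_\nu<1$. With $t=1$ and $e=x-\rho_i$, the left side is $\|x^+-\rho_{i+1}\|^2_{Q_{i+1}}$, which gives $F^0_{\nu(i)}(\mathcal E_i)\subset\mathcal E_{i+1}$.

The strict inequality has a margin proportional to $|e|^2+t^2$. Hence there are $\eps>0$, $\gamma'\in(\gamma,1)$ and $s\in(0,1)$ such that
\[
\|y-\rho_{i+1}\|^2_{Q_{i+1}}-s\le(1-\gamma')\big(\|x-\rho_i\|^2_{Q_i}-s\big)\qquad\forall y\in F^\eps_{\nu(i)}(x).
\]
For any delay, the input $u_k=\nu(k)$ therefore makes $\bigcup_i\{x:\|x-\rho_i\|^2_{Q_i}\le s\}$ a $\sqrt{1-\gamma'}$-attractive set. This is statement (a) of Theorem~\ref{th:main}.
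\end{proof}

\section{Limits imposed by the delay}
Theorem~\ref{th:main} replaces the existence of a robustly stable cycle, $\Lambda_\star<1$, by the exact condition $\Lambda_h<1$. This section measures the difference, first for rates and then for attractors.

\subsection{Decay rate and delay margin}
With an exact model, prediction cancels the delay. A loss appears when the uncertainty can move the state in enough directions.

\begin{assumption}\label{ass:exc}
For some $m\ge1$,
\[
c_m:=\min_{\omega\in\K^m}\ \min_{|x|=|v|=1}\ \max_{\Phi\in\mathcal P(\omega)}|v^\top\Phi x|>0 .
\]
\end{assumption}

By compactness, this means that the vectors $\Phi x$, $\Phi\in\mathcal P(\omega)$, span $\R^n$ for all $\omega\in\K^m$ and $x\ne0$. It suffices that the vertex products along each such word span $\R^{n\times n}$, which is a finite rank test. The constant $c_m$ is analogous to the measure of irreducibility used for joint spectral radii in \cite{koz10}.

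\begin{theorem}\label{th:rate}
\begin{enumerate}
\item[(a)] For every $h\ge1$, $\Lambda_h\le\Lambda_{h+1}\le\Lambda_\star$.
\item[(b)] Under Assumption~\ref{ass:exc}, for every $h\ge m$,
\begin{equation}\label{eq:rate}
\Lambda_h^{h+1}\ge g_h:=c_m\Lambda_\star^{h+1-m}.
\end{equation}
In particular, $\Lambda_\star-\Lambda_h=O(1/h)$. If $g_h>1$, every causal law has unbounded trajectories.
\item[(c)] Let $L\ge2$. For Lebesgue-almost all $(A_j^\ell)$, Assumption~\ref{ass:exc} holds with $m=2n-1$, and $\Lambda_\star\ne1$. For these systems, $\Lambda_h<1$ for every $h$ if and only if some cycle is robustly stable.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Indicate the delay by a superscript. We claim that $H_t^{(h)}(x,\theta)\le H_t^{(h+1)}(x,\theta v)$ for all $v\in\K$. This is clear for $t=0$. If it holds for $t$, then for every $u$,
\[
H^{(h)}_{t+1}(x,\theta)\le\max_\alpha H_t^{(h)}(A_{\theta_1}(\alpha)x,\theta\push v)\le\max_\alpha H_t^{(h+1)}(A_{\theta_1}(\alpha)x,(\theta v)\push u).
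\]
Minimizing over $u$ proves the claim, and so $\Lambda_h\le\Lambda_{h+1}$. Next, fixing the inputs in advance gives
\begin{equation}\label{eq:open}
H_{h+t}(x,\theta)\le\max_{\Phi\in\mathcal P(\theta\omega)}|\Phi x|\qquad\forall\omega\in\K^t.
\end{equation}
Repeating $\omega$ gives $\bar H_{h+st}\le\bar a^h\|\omega\|^s$ for all $s$. Hence $\Lambda_h\le\Lambda_\star$.

(b) Only the first input affects $x_{h+1}$, so
\[
H_{h+1}(x,\theta)=\min_u\max_{\Phi\in\mathcal P(\theta u)}|\Phi x|.
\]
Split $\theta u=\omega\omega'$, with $\omega$ of length $m$. By the definition of $\Lambda_\star$, some $\Phi'\in\mathcal P(\omega')$ has $|\Phi'|\ge\Lambda_\star^{h+1-m}$. Let $v$ be a unit right singular vector for its largest singular value, so that $|\Phi'y|\ge|\Phi'|\,|v^\top y|$ for all $y$. Assumption~\ref{ass:exc} provides $\Phi\in\mathcal P(\omega)$ with $|v^\top\Phi x|\ge c_m|x|$. Thus $|\Phi'\Phi x|\ge g_h|x|$, and $H_{h+1}\ge g_hH_0$. By monotonicity of $\T$, $H_{s(h+1)}\ge g_h^sH_0$ for all $s$. This proves \eqref{eq:rate}.

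If $\Lambda_\star>0$, then \eqref{eq:rate} reads $\Lambda_h\ge\Lambda_\star(c_m\Lambda_\star^{-m})^{1/(h+1)}$, which gives the order $1/h$. If $\Lambda_\star=0$, the gap is zero by (a).

Against any causal law, the same choice of weights, with $w=0$, gives $|x_{(s+1)(h+1)}|\ge g_h|x_{s(h+1)}|-b$ for all $s$, where $b$ bounds the effect of the affine terms over $h+1$ steps. If $g_h>1$ and $|x_0|>b/(g_h-1)$, this trajectory is unbounded.

(c) Let $m=2n-1$ and $\omega\in\K^m$. The vertex products along $\omega$ fail to span $\R^{n\times n}$ exactly when certain minors, which are polynomials in $(A_j^\ell)$, all vanish. It suffices to find one point where they do not. Let $S$ be the cyclic shift matrix and $D=\operatorname{diag}(1,0,\dots,0)$. Take $A_j^1=S$ and $A_j^2=D$ for all $j$. The products $S^pD^{m-p-q}S^q$, $0\le p,q<n$, are the $n^2$ matrix units. So Assumption~\ref{ass:exc} fails only on a null set.

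The function $\Lambda_\star$ of $(A_j^\ell)$ is Borel and positively homogeneous of degree one. Each ray meets $\{\Lambda_\star=1\}$ at most once, so this set is also null. Outside the two null sets, $\Lambda_h$ is nondecreasing and tends to $\Lambda_\star\ne1$. The last assertion follows.
\end{proof}

By part (a), the delays for which stabilization is possible are those not exceeding the delay margin $h^\star=\sup\{h:\Lambda_h<1\}$.

\begin{corollary}\label{cor:margin}
Let $A_j^\ell=\bar A_j+d\,\delta A_j^\ell$, where $d\in[0,1]$ and $0\in\Co(\delta A_j^\ell)_\ell$ for each $j$. Suppose that Assumption~\ref{ass:exc} holds for $d=1$, and that $\Lambda_1<1<\Lambda_\star$ for $d=0$. There are constants $b_1,b_2>0$ such that, for all small $d>0$,
\[
b_1\log(1/d)\le h^\star(d)\le b_2\log(1/d).
\]
\end{corollary}
\begin{proof}
Each admissible matrix for $d=1$ has the form $d^{-1}A-(d^{-1}-1)\bar A_j$, where both $A$ and $\bar A_j$ are admissible at level $d$. Expanding products gives $c_m(1)\le(2/d)^mc_m(d)$. Moreover, $\Lambda_\star(d)\ge\Lambda_\star(0)>1$. By \eqref{eq:rate}, if $h\ge m$ and $\Lambda_h(d)<1$, then
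\[
c_m(1)(d/2)^m\Lambda_\star(0)^{h+1-m}<1.
\]
This is the upper bound.

For the lower bound, let $\bar a\ge2$ bound all the sums $|\bar A_j|+|\delta A_j^\ell|$. Since $\Lambda_1(0)<1$, there is $T$ such that every vector is at least halved in norm by some nominal product of length $T$. Put $s=\lceil h\log_2\bar a\rceil+2$ and $t=h+sT$. Given $(x,\theta)$, there is then a word $\omega$ of length $sT$ such that the nominal product along $\theta\omega$ maps $x$ to a vector of norm at most $2^{-s}\bar a^h|x|\le|x|/4$. Every element of $\mathcal P(\theta\omega)$ differs from this product by at most $td\bar a^t$. By \eqref{eq:open} and \eqref{eq:Lh}, $\Lambda_h(d)<1$ whenever $4td\bar a^t\le1$. Since $t=O(h)$, the lower bound follows.
\end{proof}

\subsection{Size of the attractor}
The next result needs neither Assumption~\ref{ass:exc} nor a convergence rate, and it involves only one initial condition.

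\begin{theorem}\label{th:size}
Let $\eps>0$ and $h\ge1$, and let $\X$ be compact with $\diam\X\le2R$. Suppose that, for some causal law and some initial condition, $\dist(x_k,\X)\to0$ for every realization. Then there is a cycle $\nu$ of period at most $K^h$ with the following properties.
\begin{enumerate}
\item[(a)] One has
\begin{equation}\label{eq:size}
R\ge\eps\sum_{j=0}^h\Lambda_\nu^j\ge\eps\sum_{j=0}^h\Lambda_\star^j.
\end{equation}
In particular, $\nu$ is robustly stable if $R<\eps(h+1)$.
\item[(b)] If $q:=(R/\eps)(1-\eps/R)^h<1$, then $\nu$ is robustly stable and
\[
\bigcup_i\mathcal L_i^\nu\subset\X_\eta,\qquad \eta=\frac{2Rq}{1-q}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Call a word of length $h+1$ \emph{$\X$-safe} if there is a base point in $\X$ from which all trajectories driven by this word remain in $\X$ during its $h+1$ steps. We first extract a cycle made of safe words, and then use the noise to bound the products along it.

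\emph{Step 1: a safe cycle.} Fix $\varsigma>0$. There is a finite realization, of some length $k_0$, all of whose continuations satisfy $x_k\in\X_\varsigma$ for $k\ge k_0$. Otherwise, successive extensions would produce a realization with $x_k\notin\X_\varsigma$ infinitely often.

Fix one continuation. For $k\ge k_0$, the word $\sigma_k\cdots\sigma_{k+h}$ does not depend on the realization at times $k$ and later. It is therefore $\X_\varsigma$-safe, with base point $x_k$. Two of the queues at times $k_0,\dots,k_0+K^h$ coincide, say at times $s<t$. The word $\sigma_s\cdots\sigma_{t+h-1}$ then has period $t-s$. Every block of $h+1$ consecutive modes in its periodic extension equals $\sigma_k\cdots\sigma_{k+h}$ for some $s\le k<t$, and so is $\X_\varsigma$-safe.

There are finitely many cycles of period at most $K^h$. One of them, $\nu$, is obtained for a sequence $\varsigma\to0$. Passing to convergent subsequences of base points shows that all its blocks of length $h+1$ are $\X$-safe.

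\emph{Step 2: an inequality along the cycle.} Put $M=R/\eps$. Fix $i$, weights $\alpha_t$ and a solution of $y_t=A_{\nu(i+t)}(\alpha_t)y_{t-1}$. Let $0\le t\le h$, and suppose that $y_t\ne0$. Start from a base point of the word $\nu(i)\cdots\nu(i+h)$, and apply the weights $\alpha_0,\dots,\alpha_t$. Use first the noise $w_s=\eps y_s/|y_s|$, $0\le s\le t$, and then its opposite. After $t+1$ steps, both states lie in $\X$, and their difference is $2\eps y_t\sum_{s=0}^t|y_s|^{-1}$. Therefore
\begin{equation}\label{eq:window}
\sum_{s=0}^t\frac{|y_t|}{|y_s|}\le M\qquad(0\le t\le h).
\end{equation}
In particular, $M\ge1$.

\emph{Step 3: proof of (a).} Let $\lambda>0$ satisfy $\sum_{j=0}^h\lambda^j\ge M$. For a solution $(y_t)_{t\ge0}$ as above, put $b=\max_{0\le s<h}\lambda^{-s}|y_s|$. Suppose that $t\ge h$ is the first time at which $|y_t|>b\lambda^t$. Then $|y_t|/|y_{t-j}|>\lambda^j$ for $1\le j\le h$. This contradicts \eqref{eq:window}, applied to the window $[t-h,t]$. Thus $|y_t|\le b\lambda^t$ for all $t$.

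Since $b\le\max\{1,(\bar a/\lambda)^h\}|y_0|$ for all weights, we get $\Lambda_\nu\le\lambda$. If $\sum_{j=0}^h\Lambda_\nu^j>M$, then $\Lambda_\nu>0$ and such a $\lambda$ can be chosen below $\Lambda_\nu$, a contradiction. This proves \eqref{eq:size}.

\emph{Step 4: proof of (b).} Suppose that $y_h\ne0$, and let $S_t=\sum_{s=0}^t|y_s|^{-1}$. For $1\le t\le h$, inequality \eqref{eq:window} reads $S_t\le M(S_t-S_{t-1})$, that is, $S_{t-1}\le(1-1/M)S_t$. Hence
\[
|y_0|^{-1}=S_0\le(1-1/M)^hS_h\le q\,|y_h|^{-1}.
\]
All products of $h$ consecutive matrices along $\nu$ thus have norm at most $q$, and $\Lambda_\nu\le q^{1/h}<1$.

Let $\eta_0$ be the supremum of $\dist(x,\X)$ over the bounded set $\bigcup_i\mathcal L_i^\nu$. By \eqref{eq:minimal}, any $x\in\mathcal L^\nu_{i+h}$ is reached from some $x'\in\mathcal L_i^\nu$ by a realization of length $h$. Let $x''\in\X$ be a one-step successor, under mode $\nu(i-1)$, of a base point of the safe word $\nu(i-1)\cdots\nu(i+h-1)$. The same realization takes $x''$ into $\X$. Consequently,
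\[
\dist(x,\X)\le q|x'-x''|\le q(\eta_0+2R).
\]
Taking the supremum gives $\eta_0\le2Rq/(1-q)$.
\end{proof}

\begin{remark}
The proof holds for any norm, provided that it is used for the noise, the distances and the diameter alike. With the maximum norm, the noise can be absorbed into the polytope. Theorem~\ref{th:size} then applies to those systems of \cite{source} whose affine terms contain an independent box of uncertainty.
\end{remark}

\section{Illustrative examples}
The examples below are solved analytically.

\subsection{Stabilization without a stable cycle}
This example adds uncertainty to a construction of the type used in \cite{stanford}. Let $\operatorname{Rot}(\varphi)$ be the planar rotation by $\varphi$, and let $O=\operatorname{Rot}(\pi/2)$. Put
\[
C_j=\operatorname{diag}(\tfrac12,2)\operatorname{Rot}(j\pi/4)\quad(1\le j\le4),\qquad C_5=I.
\]
For $g\ge1$, take the vertices $A_j^1=gC_j$ and $A_j^2=\frac g4C_jO$, with arbitrary affine terms. Since $\det A_j^1=g^2$ and mode $5$ has norm at most $g$, we have $\Lambda_\star=g$. By Corollary~\ref{cor:source}, the hypotheses of Theorem~\ref{th:source} fail for every cycle and every nominal model.

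For each $x$, one of the four rotations brings $x$ within $\pi/8$ of the first axis. For that mode,
\[
|C_jx|^2\le\big(\tfrac14\cos^2\tfrac\pi8+4\sin^2\tfrac\pi8\big)|x|^2\le0.81|x|^2.
\]
The set $\mathcal U=\Co\{\pm I,\pm O/4\}$ is closed under products. Starting from the queue $(5,\dots,5)$, send this mode $j$ and then $h$ times mode $5$. The queue returns to $(5,\dots,5)$. The linear part maps $x$ into $g^{h+1}C_j\,\mathcal Ux$, whose elements have norm at most $g^{h+1}\max\{0.9,0.5\}|x|$. Any other queue is brought to $(5,\dots,5)$ in $h$ steps.

For unit vectors $x$ and $v$, we have $(v^\top C_jx)^2+(v^\top C_jOx)^2=|C_j^\top v|^2\ge\frac14$. Hence Assumption~\ref{ass:exc} holds with $c_1\ge g/(2\sqrt{17})>g/9$. Together with \eqref{eq:rate}, this gives
\[
g\,9^{-1/(h+1)}\le\Lambda_h\le g\,0.9^{1/(h+1)}.
\]
The order $1/h$ in Theorem~\ref{th:rate} is therefore attained. For $g=1.01$, conditions \eqref{eq:LMI} are feasible, for some graph and some $\gamma$, at every $h\le9$. For $h\ge220$, no causal law keeps all trajectories bounded. For $g=1$, the conditions are feasible at every delay although no cycle is robustly stable. So the case $\Lambda_\star=1$ must be excluded in Theorem~\ref{th:rate}(c).

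\subsection{An attractor much smaller than every robust limit cycle}
Consider the scalar system $x^+=ax+B_\sigma+w$, with $0<a\le1$. Suppose that the values $B_j$ include $\pm\eps$, and that every point of $[-\eps,\eps]$ is within $\eta$ of one of them. Let $\chi_k$ be the noise-free prediction of $x_{k+h}$, and choose $u_k$ to minimize $y_k=|a\chi_k+B_{u_k}|$. Then $y_k\le\max\{\eta,a|\chi_k|-\eps\}$ and $|\chi_{k+1}|\le y_k+a^h\eps$. It follows that
\[
y_{k+1}\le\max\{\eta,ay_k\},\qquad |x_{k+h+1}|\le y_k+\eps\sum_{j=0}^ha^j.
\]
If $\chi_0=0$, the state is eventually confined to the interval of radius $\eta+\eps\sum_{j=0}^ha^j$. Since $\Lambda_\star=a$ and $\eta$ can be arbitrarily small, the bound \eqref{eq:size} is sharp for every $h$ and every $\Lambda_\star\in(0,1]$. If $a<1$, this interval is $a$-attractive.

Now take $h=1$, $a<1$, and two modes with affine terms $\pm2+\delta B$, where $|\delta B|\le1$. Add noise of level $1$, and treat $\delta B+w$ as noise of level $2$, with $\eta=2$. The interval of radius $4+2a$ is $a$-attractive. For any $\gamma<1-a^2$, Theorem~\ref{th:main} therefore certifies an attractor inside $(-6,6)$.

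In contrast, every robust limit cycle satisfies $\diam\mathcal L_{i+1}\ge a\diam\mathcal L_i+2$, even for $\eps=0$. All its sets have diameter at least $2/(1-a)$. By Corollary~\ref{cor:source}, so do the sets $\mathcal E_i$ of any certificate from Theorem~\ref{th:source}. The ratio between the two guarantees is unbounded as $a\to1$.

\subsection{Sharpness of the exponential estimate}
Let $n=2$, $A_1=aI$, $A_2=aO$ and $B_1=B_2=0$, with $0<a<1$ and $\eps>0$. Put $R=\eps/(1-a)$. For every cycle, each $\mathcal L_i^\nu$ is the disc of radius $R$.

Start from $x_0=0$, and let $\chi_k$ be the noise-free prediction of $x_{k+h}$. Then $|x_k|\le R$ and $|\chi_k|\le a^hR$ for all $k$. One of the two inputs makes the first coordinate of $A_{u_k}\chi_k$ at most $a^{h+1}R/\sqrt2$ in absolute value. Moreover, $|x_{k+h+1}-A_{u_k}\chi_k|\le(1-a^{h+1})R$. With this choice, the state is eventually confined to
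\[
\X=\big\{x:\ |x|\le R,\ \ |x^{(1)}|\le R-(1-2^{-1/2})Ra^{h+1}\big\}.
\]
Every minimal robust limit cycle has a point at distance at least $(1-2^{-1/2})Ra^{h+1}$ from $\X$. As $a=1-\eps/R$, the exponential rate in Theorem~\ref{th:size}(b) cannot be improved.

\section{Conclusions}
Robust global exponential stabilization of a compact set has been characterized, for every known constant delay, by a family of LMIs and a predictive min-switching law. No stable cycle is needed, and the design approaches the rate and the attractor of any causal law that tolerates some noise. The advantage over periodic switching fades as the delay grows. It is $O(1/h)$ for the rate under a generic rank condition, and exponentially small for attractors of given size under full-dimensional noise. Both orders are attained. Efficient construction of the switching graph, and delays that vary without the controller's knowledge, are not addressed here.

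\begin{thebibliography}{99}\small
\bibitem{source} G. Portilla, C. Albea and A. Seuret, ``Robust stabilization of time-delay discrete switched affine systems via a predictive switching control law,'' arXiv:2607.29143, 2026.
\bibitem{deaecto} G. S. Deaecto and J. C. Geromel, ``Stability analysis and control design of discrete-time switched affine systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{egidio} L. N. Egidio, H. R. Daiha and G. S. Deaecto, ``Global asymptotic stability of limit cycle and $H_2/H_\infty$ performance of discrete-time switched affine systems,'' \emph{Automatica}, vol. 116, 2020.
\bibitem{serieye} M. Serieye, C. Albea, A. Seuret and M. Jungers, ``Attractors and limit cycles of discrete-time switching affine systems: nominal and uncertain cases,'' \emph{Automatica}, vol. 149, 2023.
\bibitem{xu} D. Xu and M. Lazar, ``Finite control set model predictive control with limit cycle stability guarantees,'' arXiv:2407.07615, 2024.
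\bibitem{portilla24} G. Portilla, C. Albea and A. Seuret, ``Predictive control design for discrete switched affine systems subject to a constant input delay,'' \emph{IEEE Control Systems Letters}, 2024.
\bibitem{katsanikakis} A. Katsanikakis, N. Bekiaris-Liberis and D. Bresch-Pietri, ``Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay,'' arXiv:2603.20027, 2026.
\bibitem{stanford} D. P. Stanford and J. M. Urbano, ``Some convergence properties of matrix sets,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 15, 1994.
\bibitem{fgj} M. Fiacchini, A. Girard and M. Jungers, ``On the stabilizability of discrete-time switched linear systems: novel conditions and comparisons,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{zhang} W. Zhang, A. Abate, J. Hu and M. P. Vitus, ``Exponential stabilization of discrete-time switched linear systems,'' \emph{Automatica}, vol. 45, 2009.
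\bibitem{fj} M. Fiacchini and M. Jungers, ``Necessary and sufficient condition for stabilizability of discrete-time linear switched systems: a set-theory approach,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{jm} R. M. Jungers and P. Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' \emph{SIAM J. Control Optim.}, vol. 55, 2017.
\bibitem{lin} H. Lin and P. J. Antsaklis, ``Switching stabilizability for continuous-time uncertain switched linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{clarke} F. H. Clarke, Y. S. Ledyaev, E. D. Sontag and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{li} Y. Li and J. Liu, ``Invariance control synthesis for switched systems: an interval analysis approach,'' arXiv:1608.08683, 2016.
\bibitem{chen} M. Chen, M. Fr\"anzle, Y. Li, P. N. Mosaad and N. Zhan, ``What's to come is still unsure: synthesizing controllers resilient to delayed interaction,'' in \emph{Proc. ATVA}, 2018.
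\bibitem{koz} V. Kozyakin, ``Minimax joint spectral radius and stabilizability of discrete-time linear switching control systems,'' arXiv:1712.06805, 2017.
\bibitem{asj} N. Athanasopoulos, K. Smpoukis and R. M. Jungers, ``Invariance in constrained switching systems,'' arXiv:1702.00598, 2017.
\bibitem{polik} I. P\'olik and T. Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Review}, vol. 49, 2007.
\bibitem{koz10} V. Kozyakin, ``On explicit a priori estimates of the joint spectral radius by the generalized Gelfand formula,'' \emph{Differential Equations and Dynamical Systems}, vol. 18, 2010.
\end{thebibliography}

\end{document}
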